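# Request Collisions Can Stabilize the Scheduled IoT Uplink: A Non-Monotone Pareto Frontier at Large Data Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the scheduled uplink (SC-UL), a device must win a random access request before it sends data. Request collisions are usually regarded as the limit on scalability. We study the Poisson SC-UL model of Gharbieh et al. without their approximations. Let $\alpha\ge1$ be the mean number of devices per base station, and let $a^*$ be the supremum of the arrival rates at which all but a fixed fraction of the queues are stable. We let the data SINR threshold $\theta$ grow, with the mean SNR at least $\theta$ and with the path-loss exponent $\eta$ and the other protocol parameters fixed. We prove that $\log(1/a^*)=\theta^{2/\eta+o(1)}$ if $\alpha=o((\log\theta)^{\eta/2})$, whereas $\log(1/a^*)=\Theta(\alpha)$ once $\alpha$ exceeds a constant times $(\log\theta)^{\eta/2}$. The stability frontier therefore rises with the density before it falls. Its peak over $\alpha\ge1$ is $\exp(-\Theta((\log\theta)^{\eta/2}))$, while the existing analysis allows at most $\exp(-\Theta(\theta^{2/\eta}))$ at any density. For large $\theta$ and a suitable load, adding base stations can turn a network with 99% stable queues into one in which 99% grow linearly. Removing the request phase has the same effect.

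**Index Terms:** Internet of Things (IoT), grant-based access, stochastic geometry, interacting queues, stability, Braess paradox.

## I. Introduction

A cellular network can collect IoT traffic in two ways. In the random access uplink (RA-UL), devices send their packets at once. In the scheduled uplink (SC-UL), a random access scheduling request (RA-SR) comes first, and the base station (BS) answers with a short period of exclusive access transmission (EA-Tx). Gharbieh, ElSawy, Yang, Bader and Alouini [1] compare the two through the Pareto frontier of device density and per-device traffic at which buffers remain stable. They identify the request phase as the bottleneck of SC-UL.

Their analysis gives EA-Tx a success probability that does not depend on the density [1, Lemma 2]. With data threshold $\theta$, path-loss exponent $\eta$ and mean SNR $\rho/\sigma^2$, it is

$$P_{\rm Tx}\approx\exp\Big(-\frac{\theta\sigma^2}{\rho}-\theta^{2/\eta}\int_{\theta^{-2/\eta}}^\infty\frac{dv}{1+v^{\eta/2}}\Big).\tag{1}$$

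Their stability condition requires the arrival rate to be below $P_{\rm Tx}$. Their frontier is thus capped by $\exp(-\Theta(\theta^{2/\eta}))$ at every density.

However, a failed request also keeps an interferer off the data channel. This paper determines how far that effect can lift the frontier above (1).

### A. Related Work

The spatiotemporal models of [1], [2] replace interacting queues by copies of a typical queue. Rigorous conditions for static Poisson networks were given by Zhong et al. [3], who introduced the $\varepsilon$-stability used here, and by Yang et al. [4]. Their sufficient conditions treat single-phase access and use the dominant system of [5], in which every transmitter is saturated. Saturation does not give a dominant system for SC-UL, because it suppresses grants and hence data interference. Sharper results exist for a single collision channel or cell [6], [7]. The studies of connection-based access in [8], [9] also concern a single receiver, so their data phase has no intercell interference.

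Non-monotone behavior is known in other settings. Feige [10] constructed a routing network that is stable at low and high load but not in between. Monotonicity also fails for carrier-sensing protocols [11], and Hsu and Su [12] found Braess-like effects of channel knowledge in ALOHA. The view of a contention mechanism as implicit admission control appears for exponential backoff in [13]. We know of no earlier matching bounds for the frontier of a two-phase Poisson uplink, nor of a proof that it can increase with the density.

### B. Contributions

The results concern large $\theta$, mean SNR at least $\theta$, and $\alpha\ge1$ devices per BS. They hold from any initial state, including empty buffers.

- **Converse.** No density lets SC-UL support a rate above $\exp(-c(\log\theta)^{\eta/2})$. At fixed density, the exponent in (1) has the correct order.
- **Achievability.** At a density of order $(\log\theta)^{\eta/2}$, SC-UL attains the converse up to the constant in the exponent.
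- **Paradox.** At that operating point, removing devices or adding BSs can destabilize almost all queues. So does switching to RA-UL, or to a scheduler that serves backlogged devices without requests.

### C. Notation & Organization

$B(z,r)$ is the disc with center $z$ and radius $r$, and logarithms are natural. The positive constants $c,C$ may change from line to line. They depend only on the fixed parameters $\eta,\theta_{\rm SR},n_Z,n_c,q,N,\varepsilon$ defined below, unless a letter subscript shows a further dependence.

Section II describes the model. Section III determines the frontier, Section IV compares the schemes, and Section V concludes.

## II. System Model

### A. Spatial & Physical Layer Parameters

BSs and devices form independent Poisson point processes $\Psi$ and $\Phi$ in $\mathbb R^2$, with intensities $\lambda$ and $\alpha\lambda$, where $\alpha\ge1$. A typical device is added at the origin $o$. We call this fixed configuration the *layout*.

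A device at $y$ is served by its nearest BS $b(y)$, at distance $R(y)$. Write $x_0=b(o)$. Under full path-loss inversion with exponent $\eta>2$, BS $x$ receives power $\rho\,h\,g(y,x)$ from $y$, where

$$g(y,x)=\big(R(y)/|y-x|\big)^\eta\le1 .$$

The fading gains $h$ are unit exponentials, independent across links and slots. Since $g$ is scale invariant, we set $\lambda=1$. From $|y|\le|y-x|+|x|$ and $R(y)\le|y-x|$,

$$g(y,x)\le\big((R(y)+|x|)/|y|\big)^\eta.\tag{2}$$

By (2) and Campbell's formula, the sum over all devices $\Gamma(x)=\sum_y g(y,x)$ is almost surely finite for every BS.

The data threshold is $\theta\ge2$. With $\nu=\sigma^2/\rho$, we assume $0<\theta\nu\le1$, so an isolated data transmission succeeds with probability at least $1/e$.

### B. MAC Layer Parameters

The queue of device $i$ obeys $Q_i(t+1)=Q_i(t)-D_i(t)+A_i(t)$. The arrivals $A_i(t)$ are independent Bernoulli variables with mean $a\in(0,1)$, and $D_i(t)$ indicates a departure. The initial state may be any admissible state with finite queues, chosen measurably from the layout. The $\sigma$-field $\mathcal F_t$ contains the layout and the history up to the start of slot $t$.

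### C. SC-UL Scheme

A device with a grant is a *holder*. A backlogged device without one is a *requester*. Requests and data use separate bands.

**1) RA-SR Phase.** In each slot, every requester independently picks one of $n_Z$ preambles uniformly. On each preamble, a BS decodes the strongest request from its own cell if its SINR exceeds $\theta_{\rm SR}>0$.

**2) EA-Tx Phase.** Each BS has $q$ resource blocks (RBs). A grant issued in slot $t$ covers slots $t+1,\dots,t+N$ and ends early if the buffer empties. As in [1], each holder in one of its first $N-1$ slots reserves an RB for the next slot. The remaining RBs are granted to decoded requesters, whom we take in uniformly random order. All other requesters try again.

In every slot, each BS independently assigns distinct, uniformly random RBs to its holders. A packet departs if its SINR exceeds $\theta$.

### D. Benchmark Schemes

In *RA-UL*, every backlogged device transmits on one of $n_c$ RBs, chosen uniformly. On each RB, the strongest packet of a cell departs if its SINR exceeds $\theta$.

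In *request-free scheduling*, a BS with $k$ backlogged devices selects $\min(k,q)$ of them by any causal rule. They transmit as in EA-Tx.

### E. Methodology of Analysis

Given the layout, a queue is *stable* if its length is tight over time. It *overflows* if $\liminf_t Q_i(t)/t>0$ almost surely. Fix $\varepsilon\in(0,1/2)$. The network is *$\varepsilon$-stable* if the typical device is stable with probability at least $1-\varepsilon$ over the layout. As in [4], the frontier is

$$a^*(\alpha,\theta)=\sup\{a:\text{the network is }\varepsilon\text{-stable}\}.$$

The analysis uses four scales:

$$d=\theta^{1/\eta},\qquad r=10\alpha^{1/\eta},\qquad u=\alpha^{-1/2},\qquad \ell=(\log\theta)^{\eta/2}.$$

In outline, a data transmission disturbs about $d^2$ cells. In a dense network, some large cells overflow, and their devices then send requests forever. These requests limit the grant rate elsewhere to $e^{-cr^2}$ on average. Conversely, a fraction $e^{-Cr^2}$ of the cells is surrounded by so many BSs that nearby devices use little power. These cells obtain grants at rate at least $e^{-Cr^2}$ whatever the others do. The behavior therefore changes when $r^2$ is of order $\log d$, that is, when $\alpha$ is of order $\ell$.

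## III. Performance Analysis

### A. Stochastic Geometry Analysis

We repeatedly use the Rayleigh identity

$$\mathbb P\Big\{h>s\Big(\nu+\sum_jh_jg_j\Big)\Big\}=e^{-s\nu}\prod_j(1+sg_j)^{-1}.\tag{3}$$

Put

$$\beta=\max(\theta_{\rm SR},1),\qquad \kappa=\frac{\theta_{\rm SR}}{(1+\theta_{\rm SR})(1+\beta)n_Z},\qquad \varphi(x)=e^{-\beta(1+\Gamma(x))}.$$

**Lemma 1.** *Fix the layout and the state at the start of a slot. For a requester $i$, let $E_i$ be the event that its SINR exceeds $\beta$.*

*(a) On $E_i$ the request is decoded. Given any preamble choices, $E_i$ has probability at least $\varphi(b(i))$.*

*(b) Let $y$ be a requester and $J$ a set of other requesters. Then $y$ is decoded with probability at most $\exp(-\kappa\sum_{j\in J}g(j,b(y)))$. If $b(y)\ne b(i)$ and $i\notin J$, this also holds conditionally on $E_i$.*

*Proof.* (a) A request with SINR above 1 is the strongest on its preamble. The bound follows from (3) and $\nu\le1$.

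(b) Condition on $E_i$ and on the preamble of $i$. By (3), the probability of $E_i$ given all preambles is a product over the other requesters. Their choices therefore remain independent. For device $j$, the preamble of $i$ is reweighted by $(1+\beta g(j,b(i)))^{-1}$, so every preamble keeps probability at least $1/((1+\beta)n_Z)$. The gains toward $b(y)$ are unaffected.

Now fix the preamble of $y$ and apply (3) at $b(y)$. Each $j\in J$ contributes a factor whose mean is at most $1-\kappa g(j,b(y))$. The unconditional case is the same with uniform choices. ∎

Call a BS in $B(o,d)$ *loud* if it serves more than $q$ devices and all of them have link length at least $u$.

**Lemma 2.** *There is $C$ such that, if $\theta^{2/\eta}\ge e^{C\alpha^{2/\eta}}$, then with probability at least $1-\varepsilon/2$,*

$$\sum_{x\ \rm loud}\varphi(x)\ge\theta^{2/\eta}e^{-C\alpha^{2/\eta}}.$$

*Proof.* See Appendix A. ∎

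We next locate the cells that will throttle the grants. Let $w\ge7$ satisfy $w^2\ge q+2$, and tile the plane by squares of side $4w$. A square with center $z$ is *heavy* if:

- it contains exactly one BS, and that BS lies in $B(z,1)$;
- at least $\alpha w^2$ devices $y\in\Phi$ satisfy $2\le|y-z|\le w-1$.

These devices are the *jammers* of the square. Their distance to its BS is between $1$ and $w$, and their distance to any other BS is at least $w+1$. Hence they all belong to one cell.

Let $K(y)$ be the number of heavy squares contained in $B(y,r)$. Define

$$p_w(y)=\begin{cases}\exp(-20^{-\eta}\kappa K(y)),&R(y)\le r,\\ 1,&R(y)>r.\end{cases}$$

For $p\equiv1$ or $p=p_w$, put

$$\omega(y)=\log\big(1+\theta g(y,x_0)\big),\qquad H_p=\sum_{y\in\Phi}\omega(y)\,p(y).$$

**Lemma 3.** *Each of the following events has probability at least $1-\varepsilon$, with $C$ independent of $w$:*

*(a) $\Gamma(x_0)\le C\alpha$ and $H_1\le C\alpha\theta^{2/\eta}$;*

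*(b) $\Gamma(x_0)\le C\alpha$ and $H_{p_w}\le C_w\,\alpha\theta^{2/\eta}e^{-c_w\alpha^{2/\eta}}$.*

*Proof.* The annulus of a square has area at least $2w^2$. So squares are heavy independently, each with probability at least $\frac\pi2e^{-16w^2}$. The disc $B(y,r)$ contains at least $r^2/(12w)^2-1$ squares. Uniformly in $y$,

$$\mathbb E\,p_w(y)^2\le e^{-\pi r^2}+\mathbb E\exp\big(-2\cdot20^{-\eta}\kappa K(y)\big)\le C_we^{-c_wr^2}.$$

Adding a device at $y$ can only decrease $p_w(y)$.

Choose $k\ge1$ with $\mathbb P\{|x_0|>k\}\le\varepsilon/3$, and let $Z(y)=(R(y)+k)^\eta\ge1$. Its second moment is a finite constant. On $\{|x_0|\le k\}$, (2) and the inequality $1+sZ\le(1+s)^Z$ give

$$g(y,x_0)\le Z(y)\min(1,|y|^{-\eta}),\qquad \omega(y)\le Z(y)\log(1+\theta|y|^{-\eta}).$$

Also $\int\log(1+\theta|y|^{-\eta})\,dy=C\theta^{2/\eta}$. The Mecke formula [14] and the Cauchy–Schwarz inequality now yield

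$$\mathbb E[\Gamma(x_0);|x_0|\le k]\le C\alpha,\qquad \mathbb E[H_p;|x_0|\le k]\le C\alpha\theta^{2/\eta}\sup_y\big(\mathbb E\,p(y)^2\big)^{1/2}.$$

Apply Markov's inequality to each at level $\varepsilon/3$. ∎

### B. Queueing Theory Analysis

In this subsection the layout is fixed. We first show that a finite set of devices which can sustain its own backlog eventually does so.

**Lemma 4.** *Under any of the three schemes, let $S$ be a finite set of devices and let $G_t=\{Q_i(t)>N\text{ for all }i\in S\}$. Suppose that, for all $t$ and all $i\in S$,*

$$\mathbb P\{D_i(t+N)=1\mid\mathcal F_t\}\le a/2\quad\text{on }G_t.$$

*Then every queue in $S$ overflows.*

*Proof.* Let $Y_i(t+N)=A_i(t+N)-D_i(t+N)\mathbf 1_{G_t}$. This variable is bounded and $\mathcal F_{t+N+1}$-measurable, and its mean given $\mathcal F_t$ is at least $a/2$. Apply the Azuma–Hoeffding inequality along each residue class modulo $N+1$. A union bound gives a number $m$ such that, for every $t$ and given $\mathcal F_t$, with probability at least $1/2$,

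$$\sum_{s=t+N}^{t'}Y_i(s)\ge-m\quad\text{for all }t'\text{ and all }i\in S.$$

Suppose all queues in $S$ exceed $m+2N$ at time $t$. On this event, induction shows that $G_s$ holds for every $s\ge t$.

In any slot, each device of $S$ may receive a packet and have own-link gain below $\theta\nu$. Hence all these queues grow by one with conditional probability at least $(a(1-e^{-\theta\nu}))^{|S|}$. It follows that the event "$G_s$ holds for all large $s$" has conditional probability bounded away from zero at all times. By Lévy's zero–one law it is almost sure. The strong law for bounded martingale differences then gives $\liminf Q_i(t)/t\ge a/2$. ∎

Each phase of SC-UL produces such sets.

**Lemma 5.** *Under SC-UL:*

*(a) If a cell has $n$ devices and $\kappa(n-q-1)\ge\log(2N/a)$, all its queues overflow.*

*(b) All devices served by BSs in $B(o,d)$ overflow if*

$$\frac{(u/3)^\eta}{2q}\Big(\sum_{x\ \rm loud}\varphi(x)-1\Big)\ge\log\frac2a.$$

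*Proof.* In each case we apply Lemma 4 to the stated devices.

(a) On $G_t$, the cell has at least $n-q$ requesters in each of the slots $t,\dots,t+N-1$. A departure in slot $t+N$ needs a decoded request in one of them. By Lemma 1(b), this has probability at most $Ne^{-\kappa(n-q-1)}$.

(b) Let $s=t+N-1$. On $G_t$, every queue in $S$ has at least two packets at time $s$, so each loud cell has a requester. Fix one in each. If it is decoded, its cell has a holder in slot $s+1$: either a grant is issued, or all RBs are reserved by holders that remain backlogged. Given $\mathcal F_s$ and the preambles, these decodings are independent across cells. By Lemma 1(a), they have probabilities at least $\varphi(x)$.

If $y$ lies in a loud cell and $i\in S$, then $|y-b(i)|\le R(y)+2d$. Since $u\le1\le d$,

$$\theta g(y,b(i))\ge\theta\Big(\frac u{u+2d}\Big)^\eta\ge\gamma:=(u/3)^\eta .$$

Each other cell with a holder uses the RB of $i$ with probability at least $1/q$, independently. A loud cell that does so contributes a factor at most $1-\gamma/2$ to (3). Therefore

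$$\mathbb P\{D_i(s+1)=1\mid\mathcal F_s\}\le\prod_{x\ {\rm loud},\ x\ne b(i)}\Big(1-\frac{\gamma\varphi(x)}{2q}\Big)\le\frac a2.\qquad∎$$

The next lemma takes the place of a dominant system.

**Lemma 6.** *Under SC-UL, let $p\equiv1$, or let $p=p_w$ and suppose all jammers overflow. The typical device is stable if*

$$(3N+1)\,a<\delta:=\frac{\varphi(x_0)}{n_Z}\exp\big(-2-(3N+1)H_p\big).$$

*Proof.* See Appendix B. ∎

### C. Pareto Frontier & Performance Assessment

**Theorem 1 (converse).** *There are $c,C$ such that, for all $\theta\ge2$ and $\alpha\ge1$, the typical SC-UL device overflows with probability at least $1-\varepsilon$ whenever*

$$\log\frac1a\le\max\big\{c\alpha,\ \theta^{2/\eta}e^{-C\alpha^{2/\eta}}\big\}-C.$$

*Proof.* Suppose $\log(1/a)\le c\alpha-C$, which forces $\alpha\ge C/c$. Choose $v>0$ such that the cell of $o$ has area at least $v$ with probability at least $1-\varepsilon/2$. By Chebyshev's inequality, such a cell has at least $\alpha v/2$ devices except with probability at most $4/(\alpha v)$. Take $c=\kappa v/2$ and $C$ large, and apply Lemma 5(a).

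Suppose instead $\log(1/a)\le\theta^{2/\eta}e^{-C\alpha^{2/\eta}}-C$, which forces $\theta^{2/\eta}\ge Ce^{C\alpha^{2/\eta}}$. For large $C$, Lemma 2 applies and $\mathbb P\{|x_0|>d\}=e^{-\pi d^2}\le\varepsilon/2$. The prefactor in Lemma 5(b) is a constant times $\alpha^{-\eta/2}$, which is absorbed by increasing $C$. That lemma gives the claim. ∎

**Theorem 2 (achievability).** *There is $T_0$, and for every $T\ge T_0$ a constant $C_T$, such that for all $\theta\ge2$ and $\alpha\ge1$, SC-UL is $\varepsilon$-stable in each of the following cases:*

*(a) $\log(1/a)\ge T_0\,\alpha\theta^{2/\eta}$;*

*(b) $\alpha\ge C_T\,\ell$ and $T_0\alpha\le\log(1/a)\le T\alpha$.*

*Proof.* (a) Combine Lemma 3(a) with Lemma 6 for $p\equiv1$.

(b) Choose $w$, depending on $T$, so that also $\kappa(w^2-q-1)\ge T+\log2N$. Then

$$\kappa(\alpha w^2-q-1)\ge T\alpha+\log 2N\ge\log(2N/a),$$

so all jammers overflow by Lemma 5(a). For large $C_T$, the condition $\alpha\ge C_T\ell$ makes the bound on $H_{p_w}$ in Lemma 3(b) at most $\alpha$. With probability at least $1-\varepsilon$, we then have $\log((3N+1)/\delta)\le C\alpha$, where $C$ does not depend on $T$. Lemma 6 applies for any $T_0>C$. ∎

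**Corollary 1.** *As $\theta\to\infty$, the SC-UL frontier satisfies*

$$\log\frac1{a^*(\alpha,\theta)}=\begin{cases}\Theta(\theta^{2/\eta}),&\alpha\ge1\text{ fixed},\\ \theta^{2/\eta+o(1)},&1\le\alpha=o(\ell),\\ \Theta(\alpha),&\alpha\ge C_{T_0}\ell,\end{cases}$$

*and*

$$\sup_{\alpha\ge1}a^*(\alpha,\theta)=\exp\big(-\Theta((\log\theta)^{\eta/2})\big).$$

*Proof.* The three cases follow directly from Theorems 1 and 2. Taking $\alpha=C_{T_0}\ell$ gives the lower bound on the supremum.

For the upper bound, choose $c_1>0$ with $Cc_1^{2/\eta}\le1/\eta$, where $C$ is the constant of Theorem 1. That theorem gives $\log(1/a^*)\ge\theta^{1/\eta}-C$ for $\alpha\le c_1\ell$, and $\log(1/a^*)\ge cc_1\ell-C$ for $\alpha\ge c_1\ell$. ∎

## IV. Comparison of the Schemes

The benchmark schemes show that the gain comes from the request phase.

**Proposition 1.** *For $\theta\ge2$ and $\alpha\ge1$, the typical device overflows with probability at least $1-\varepsilon$:*

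*(a) under request-free scheduling, if $\log(1/a)\le c\,\theta^{2/\eta}\alpha^{-\eta/2}-C$;*

*(b) under RA-UL, if $\log(1/a)\le c\,\theta^{2/\eta}-C$.*

*Proof.* Either hypothesis forces $\theta$ to exceed a large constant, so $\mathbb P\{|x_0|>d\}\le\varepsilon/2$.

(a) Pack at least $cd^2/u^2$ disjoint discs of radius $9u$ into $B(o,d)\setminus\{o\}$. The event $\mathcal C$ of Appendix A occurs in each independently, with probability at least $cu^2$. So there are at least $cd^2$ loud BSs with probability at least $1-\varepsilon/2$. A backlogged cell now transmits in every slot. The proof of Lemma 5(b) therefore applies with $\varphi\equiv1$.

(b) Make the same count with $u=1$ and a thinning of $\Phi$ of intensity one. It gives at least $cd^2$ BSs in $B(o,d)$ that each serve a device with link length at least 1. When backlogged, these devices independently hit any given RB with probability $1/n_c$. As in Lemma 5(b), the departure probability on $G_t$ is at most $Ce^{-cd^2}$, and Lemma 4 applies. ∎

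**Corollary 2 (paradox).** *Let $\alpha_0=C_{T_0}\ell$ and $a=e^{-T_0\alpha_0}$. There is a constant $k$ such that, for all large $\theta$, each of the following holds with probability at least $1-\varepsilon$:*

1. *Under SC-UL at density $\alpha_0$, the typical device is stable.*
2. *Under SC-UL at any given density in $[1,\alpha_0/k]\cup[k\alpha_0,\infty)$, it overflows.*
3. *Under request-free scheduling or RA-UL at density $\alpha_0$, it overflows.*

*Proof.* The first item is Theorem 2(b). The second follows from Theorem 1, with $k\ge C_{T_0}/c_1$ and $ck\ge2T_0$, because $\ell=o(\theta^{1/\eta})$. The third follows from Proposition 1, because $\alpha_0$ is polylogarithmic in $\theta$. ∎

The two intensities enter the model only through their ratio. With $\varepsilon=0.01$, deploying $k$ times as many BSs for the same devices and traffic thus takes the network from at least 99% stable to at least 99% overflowing.

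**Remark 1 (scope).** The constants are not optimized, and we make no claim about the threshold of $-5$ dB used in the numerical study of [1]. Overflow is a long-run property, and its onset from empty buffers may be very slow. The converse concerns SC-UL as specified, without access barring or backoff.

**Remark 2 (open points).** Theorem 2(b) proves stability on a window of rates, which suffices to determine the order of $\log(1/a^*)$. We do not prove stability at every smaller rate, since fewer cells overflow and throttle the grants as $a$ decreases. The transition density is located only up to a constant factor.

## V. Conclusions

At large data thresholds, request collisions protect the scheduled uplink from its own intercell interference. The protection comes from a minority of overloaded cells and sets in at about $(\log\theta)^{\eta/2}$ devices per BS. It raises the frontier from $\exp(-\Theta(\theta^{2/\eta}))$ to $\exp(-\Theta((\log\theta)^{\eta/2}))$, and no density $\alpha\ge1$ improves the order of that exponent. An analysis in which the EA-Tx success probability is independent of the load cannot capture this effect.

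## Appendix

### A. Proof of Lemma 2

For large $C$, the hypothesis gives $d\ge10r$. Pack $m\ge cd^2/r^2$ disjoint discs of radius $r$ into $B(o,d)\setminus\{o\}$. Consider one of them, in coordinates that put its center at $0$. Let $\mathcal C$ be the event that:

- $\Psi$ has exactly one point $x$ in $B(0,9u)$, and $x\in B(0,u)$;
- $\Phi$ has exactly $q+1$ points in $B(0,3u)$, none of them in $B(0,2u)$.

Since $\alpha u^2=1$ and $u\le1$, we have $\mathbb P\{\mathcal C\}\ge cu^2$. On $\mathcal C$, those $q+1$ devices are within $4u$ of $x$ and at least $6u$ from every other BS. No device is within $u$ of $x$. Hence $x$ is loud.

Let $\Lambda=\{y:9u<|y|\le r\}$. Let $R_{\rm in}(y)$ and $R_{\rm out}(y)$ be the distances from $y$ to $\Psi\cap\Lambda$ and to $\Psi\setminus B(0,r)$, respectively. Define

$$W_{\rm in}=\sum_{y\in\Phi,\ 3u<|y|\le r}\min\Big(1,\frac{2R_{\rm in}(y)}{|y|}\Big)^\eta,\qquad W_{\rm out}=\sum_{y\in\Phi,\ |y|>r}\min\Big(1,\frac{2R_{\rm out}(y)}{|y|}\Big)^\eta.$$

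The event $\mathcal C$ and the two sums depend on disjoint parts of the point processes, so they are independent. On $\mathcal C$ we have $|y-x|\ge|y|/2$ for $|y|>3u$. Counting the typical device separately,

$$\Gamma(x)\le q+2+W_{\rm in}+W_{\rm out}.\tag{4}$$

*Outer devices.* If $|y|>r$, then $B(y,v)$ contains a disc of radius $v/2$ outside $B(0,r)$. Thus $\mathbb P\{R_{\rm out}(y)>v\}\le e^{-\pi v^2/4}$, and

$$\mathbb E\,W_{\rm out}\le C\alpha r^{2-\eta}\le Cr^2.$$

*Inner devices.* We use the standard change-of-measure method. Let $\widetilde{\mathbb P}$ be the law under which $\Psi\cap\Lambda$ is Poisson with intensity

$$f(y)=(r/|y|)^{2-2/\eta}\ge1,$$

with everything else unchanged. Its relative entropy with respect to $\mathbb P$ is

$$\mathcal H=\int_\Lambda(f\log f-f+1)\le\int_{B(0,r)}f\log f=Cr^2.$$

Let $18u<|y|\le r$ and $v\le|y|/2$. The disc of radius $v/2$ centered at $y-\frac v2\frac y{|y|}$ lies in $B(y,v)\cap\Lambda$, and $f\ge f(y)$ on it. Hence $\widetilde{\mathbb P}\{R_{\rm in}(y)>v\}\le e^{-\pi f(y)v^2/4}$, which gives

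$$\widetilde{\mathbb E}\min\big(R_{\rm in}(y),|y|/2\big)^\eta\le Cf(y)^{-\eta/2}=C(|y|/r)^{\eta-1}.$$

Consequently,

$$\widetilde{\mathbb E}\,W_{\rm in}\le\alpha\pi(18u)^2+C\alpha r^{1-\eta}\int_{B(0,r)}\frac{dy}{|y|}\le C_1r^2.$$

The event $E=\{W_{\rm in}\le2C_1r^2\}$ thus has $\widetilde{\mathbb P}\{E\}\ge1/2$. The data-processing inequality gives $\mathcal H\ge\widetilde{\mathbb P}\{E\}\log(1/\mathbb P\{E\})-\log2$, so $\mathbb P\{E\}\ge e^{-Cr^2}$.

*Counting.* Call a disc *good* if $\mathcal C\cap E$ occurs. Discs are good independently, with a common probability $\xi\ge cu^2e^{-Cr^2}\ge e^{-C'r^2}$. For a large enough constant in the hypothesis, $m\xi\ge16/\varepsilon$. By Chebyshev's inequality, at least $m\xi/2$ discs are good, except with probability $\varepsilon/4$.

The expected number of good discs with $W_{\rm out}>(16/\varepsilon)\mathbb E\,W_{\rm out}$ is at most $m\xi\varepsilon/16$. So there are at most $m\xi/4$ of them, except with probability $\varepsilon/4$. By (4), at least $m\xi/4$ loud BSs then have $\Gamma(x)\le Cr^2$. Summing $\varphi$ over them and using $r^2=100\alpha^{2/\eta}$ proves the lemma. ∎

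### B. Proof of Lemma 6

We have $\sum_y\omega(y)\le\theta\,\Gamma(x_0)<\infty$. Choose a finite set $Y$ of devices outside the cell of $o$ such that the remaining devices outside that cell have total weight $\omega$ at most 1. If $p=p_w$, let $J$ be the finite set of jammers of the squares counted by $K(y)$, $y\in Y$. If $p\equiv1$, let $J$ be empty. Put $M=3N+1$ and

$$G'_t=\{Q_j(t)\ge M\text{ for all }j\in J\cup\{o\}\}.$$

In Steps 1–3 we work on $G'_t$, so these devices are backlogged throughout slots $t,\dots,t+3N$.

*Step 1: grants in other cells.* Let $X(s)$ be the sum of $\omega(y)$ over the $y\in Y$ whose request is decoded in slot $s$.

Suppose $p=p_w$ and $R(y)\le r$. Each square counted by $K(y)$ contains at least $\alpha w^2-q-1\ge\alpha$ requesting jammers $j\ne y$. Each of them has $R(j)\ge1$ and $|j-b(y)|\le2r$, so $g(j,b(y))\ge20^{-\eta}/\alpha$. Lemma 1(b) bounds the decoding probability of $y$ by $p(y)$. In the remaining cases $p(y)=1$ and the bound is trivial. Hence, for $t\le s\le t+3N$,

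$$\mathbb E[X(s)\mid\mathcal F_s]\le H_p,\qquad \mathbb E[X(s)\mid\mathcal F_s,E_o]\le H_p,\tag{5}$$

where the second bound applies when $o$ is a requester in slot $s$.

*Step 2: an opportunity for the typical device.* Call a slot *open* if fewer than $q$ RBs of $x_0$ are reserved in it. This is known at the start of the slot. Since $x_0$ issues grants only in open slots, any $N$ consecutive slots contain an open one.

Let $\tau$ be the first open slot from $t+N$ onward in which $o$ is a requester. Device $o$ is a requester at some time in $[t+N,t+2N]$ and remains one until the next open slot. So $\tau$ is a stopping time with $\tau\le t+3N-1$.

*Step 3: a departure.* In slot $\tau$, the event $E_o$ has probability at least $\varphi(x_0)$. At most $n_Z$ requests are decoded at $x_0$. Thus, on $E_o$ and given all request outcomes, $o$ obtains a grant with probability at least $1/n_Z$.

Every holder in slot $\tau+1$ was decoded in one of the slots $t,\dots,\tau$. By (3) and $\theta\nu\le1$, the packet of $o$ then departs with probability at least $\exp(-2-\sum_{s=t}^\tau X(s))$. Jensen's inequality and the second bound in (5) give

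$$\mathbb P\{D_o(\tau+1)=1\mid\mathcal F_\tau\}\ge\frac{\varphi(x_0)}{n_Z}\exp\Big(-2-H_p-\sum_{s=t}^{\tau-1}X(s)\Big).$$

By the first bound in (5), the last sum has mean at most $3NH_p$ given $\mathcal F_t$. A second use of Jensen's inequality shows that $o$ has a departure in $[t,t+M)$ with conditional probability at least $\delta$.

*Step 4: tightness.* Let $I_k=1$ if $G'_{kM}$ fails or if $o$ has a departure in $[kM,(k+1)M)$, and let $I_k=0$ otherwise. Let $\zeta_k$ be the number of arrivals at $o$ in that block, minus $I_k$. Then $|\zeta_k|\le M$ and

$$\mathbb E[\zeta_k\mid\mathcal F_{kM}]\le Ma-\delta<0.$$

By the Azuma–Hoeffding inequality and a union bound, the variables $V_k=\max_{0\le j\le k}\sum_{i=j}^{k-1}\zeta_i$ are tight.

The devices of $J$ overflow, so their queues stay at least $M$ from some almost surely finite time $k_0M$. For $k\ge k_0$, either $Q_o(kM)<M$ or $G'_{kM}$ holds. In both cases,

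$$Q_o((k+1)M)\le\max\{2M,\ Q_o(kM)+\zeta_k\}.$$

Since also $Q_o(t)\le Q_o(0)+t$, we obtain $Q_o(kM)\le Q_o(0)+(k_0+2)M+V_k$ for all $k$. The queue changes by at most $M$ within a block, so it is tight. ∎
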